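# Dissipativity Theory for Acceleration under Relative Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast a linear time-invariant first-order method can minimize smooth strongly convex functions when every gradient carries an adversarial relative error $\delta<1$. For condition number $\kappa$, the optimal number of iterations per digit of accuracy, over all such methods with any amount of memory, has order
$$\sqrt\kappa+(\delta\kappa)^{\pi/(\pi+\arccos\delta)}.$$
The exponent is below $1$ at every noise level, but it tends to $2/3$, not $1/2$, as $\delta\downarrow0$. The upper bound uses a fractional momentum method and a supply rate that stores energy in Bregman divergences to past iterates. The lower bound uses a converse dissipativity theorem: any faster method fails to converge on some function. Finally, we treat weakly convex objectives and show that periodic methods can be polynomially faster than every time-invariant method.

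## 1 Introduction

Nesterov's method needs $O(\sqrt\kappa)$ gradients per digit of accuracy, where gradient descent needs $O(\kappa)$ (Nesterov, 2003). Gradient descent, however, still converges when each gradient has a relative error of any size $\delta<1$ (Polyak, 1987). Lessard et al. (2016, §§5–6) observed the fragility of Nesterov's method in this model and posed the design of robust time-invariant methods as a control problem. Hu & Lessard (2017) proposed attacking it with dissipativity theory, and also suggested weakly convex objectives and time-varying designs as targets.

Work on this problem has followed two lines. The first tunes and certifies methods using integral quadratic constraints (Cyrus et al., 2018; Gannot, 2022). The second seeks complexity bounds. Kornilov et al. (2023) and Vasin et al. (2025) retain the accelerated rate for $\delta\lesssim\kappa^{-1/2}$. For convex objectives, Tyurin et al. (2026) report the analogue of $\delta\lesssim\kappa^{-1/4}$. To our knowledge, no guarantee in this literature improves the exponent of gradient descent at a fixed $\delta>0$. In the other direction, Vasin & Gasnikov (2026) use quadratics to prove a lower bound with exponent $\pi/(\pi+2\arccos\delta)$, which tends to $1/2$ as $\delta\downarrow0$.

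In this paper, we solve the time-invariant design problem up to constant factors. There are three regimes.

| Noise level | Optimal iterations per digit |
|---|---|
| $\delta\lesssim\kappa^{-1/4}$ | $\Theta(\sqrt\kappa)$ |
| $\kappa^{-1/4}\lesssim\delta\lesssim1/\ln\kappa$ | $\Theta((\delta\kappa)^{2/3})$ |
| $\delta\in(0,1)$ fixed | $\Theta(\kappa^{\pi/(\pi+\arccos\delta)})$ |

The lower bound covers every linear time-invariant method with one gradient call per step, including methods with infinite memory. It concerns the actual trajectories, so it does not depend on a choice of certificate. We also show that causal multipliers cannot certify an exponent below $1$ at fixed $\delta$.

We build on several known ideas. Our supply rate is a noncausal multiplier in the sense of Zames & Falb (1968), with exponential weights as in Freeman (2018) and Michalowsky et al. (2019). Fractional loops of constant phase go back to Bode (1945). The alternative between cycles and multipliers follows Kharitenko & Scherer (2022), and our polytope counterexamples resemble those of Goujaud et al. (2023) for the heavy-ball method. Our main new step is to bound all multipliers at once through their Wiener–Hopf factors, and to construct a method that attains this bound.

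## 2 Preliminaries

### 2.1 Notation

Let $\mathcal F_{m,L}$ denote the $m$-strongly convex, $L$-smooth functions on Euclidean spaces of any finite dimension. The minimizer is $x_\star$, and $\kappa:=L/m>1$. For $0\le\delta<1$, set
$$c:=\sqrt{1-\delta^2},\qquad b:=\frac{\arccos\delta}{\pi}\in\left(0,\tfrac12\right].$$
We identify a sequence $(a_k)_{k\ge0}$ with the series $\sum a_k\zeta^k$, so that multiplication is causal convolution. Let $\mathbb D_\rho:=\{|\zeta|\le1/\rho\}$. Analytic on $\mathbb D_\rho$ means analytic on a neighborhood of it. Powers and logarithms are principal.

### 2.2 Time-Invariant Methods with Noisy Gradients

At the query point $x_k$, an adversary returns any vector $w_k$ satisfying
$$\|w_k-\nabla f(x_k)\|\le\delta\|\nabla f(x_k)\|.\tag{1}$$

**Definition 1.** A *time-invariant method* is an iteration
$$x_k=x_0-\sum_{j=1}^k h_jw_{k-j},\tag{2}$$
where $(h_j)$ is any real sequence, possibly depending on $m,L,\delta$. Its transfer function is $K:=\sum h_j\zeta^j$. The method has *rate* $\rho\in(0,1)$ if $\|x_k-x_\star\|=O(\rho^k)$ for every $f\in\mathcal F_{m,L}$, every $x_0$, and all replies satisfying (1). Let $N(\kappa,\delta)$ be the infimum of $1/(1-\rho)$ over all such methods and rates.

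Every state-space method $\xi_{k+1}=A\xi_k+Bw_k$, $x_k=C\xi_k$ that acts identically on each coordinate and starts at a fixed point of $A$ has the form (2). Our main result is the following.

**Theorem 2.** For every $\bar\delta<1$ there is a constant $C$ such that, for all $\kappa>1$ and $0\le\delta\le\bar\delta$,
$$\frac1C\Big(\sqrt\kappa+(\delta\kappa)^{\frac1{1+b}}\Big)\le N(\kappa,\delta)\le C\Big(\sqrt\kappa+(\delta\kappa)^{\frac1{1+b}}\Big).$$
The upper bound is achieved by a finite-memory method with $\|x_k-x_\star\|\le C\kappa^C\rho^k\|x_0-x_\star\|$.

We prove the upper bound in Section 3 and the lower bound in Section 4. In both sections we scale and translate so that $L-m=1$, $x_\star=0$, and $f(0)=0$. Then $\kappa=1+1/m$. With $y_k:=w_k-mx_k$, the iteration (2) becomes
$$x=Xx_0-Gy,\qquad G:=\frac{K}{1+mK},\qquad X:=\frac1{(1-\zeta)(1+mK)}.\tag{3}$$

## 3 Dissipativity for Robust Linear Rates

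### 3.1 A Supply Rate with Memory

The function $\tilde f:=f-\frac m2\|\cdot\|^2$ is convex and $1$-smooth. Define
$$v_k:=\nabla\tilde f(x_k),\quad u_k:=x_k-v_k,\quad\phi_k:=\tilde f(x_k)-\tfrac12\|v_k\|^2,\quad\psi_k:=\langle v_k,u_k\rangle-\phi_k.$$
For $k<0$ we set $x_k:=x_\star$, so all four quantities vanish. By Nesterov (2003, Theorem 2.1.5),
$$B_{ij}:=\phi_i+\psi_j-\langle v_j,u_i\rangle=\tilde f(x_i)-\tilde f(x_j)-\langle v_j,x_i-x_j\rangle-\tfrac12\|v_i-v_j\|^2\ge0.$$
Taking one index negative shows that $\phi_k,\psi_k\ge0$.

**Lemma 3.** Let $0<\rho<1$ and $p_1\ge p_2\ge\dots\ge0$ with $\sum_jp_j\rho^{-2j}\le1$. Define the supply rate
$$S_k:=\Big\langle v_k-\sum_{j\ge1}p_jv_{k-j},\ u_k-\rho^2u_{k-1}\Big\rangle.$$
Then $E_k-\rho^2E_{k-1}\le S_k$, where
$$E_k:=\Big(1-\sum_jp_j\Big)\phi_k+\sum_jp_jB_{k,k-j}+(1-\rho^2)\sum_{i\ge0}\tau_i\psi_{k-i}\ge0$$
and $\tau_i:=\sum_{j>i}p_j\rho^{2(i-j)}$. In particular, $\sum_{k=0}^T\rho^{-2k}S_k\ge0$ for all $T$.

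*Proof.* See Section A of the supplementary material. ∎

When all $p_j$ vanish, $E_k$ is essentially a function value, like the hidden energy of Hu & Lessard (2017). The additional terms store energy in the Bregman divergences between the present iterate and its predecessors.

We now combine this supply rate with (1). For $\mu>0$ and $|\zeta|=1/\rho$, put
$$\Pi:=1-\sum_jp_j\zeta^j,\qquad M:=\mu(1-\rho^2\zeta)\overline{\Pi}.$$
For $v,y\in\mathbb C$, define the Hermitian form
$$Q_\zeta(v,y):=2\operatorname{Re}\big[\bar vM(x-v)\big]+\delta^2|v+mx|^2-|y-v|^2,\quad\text{where }x=-G(\zeta)y.\tag{4}$$

**Theorem 4.** Let $(p_j)$ be as in Lemma 3. Suppose $G$ and $X$ are analytic on $\mathbb D_\rho$, and $Q_\zeta(v,y)\le-\nu(|v|^2+|y|^2)$ on $|\zeta|=1/\rho$ for some $\nu>0$. Then $\|x_k\|\le C_0\rho^k\|x_0\|$ along every trajectory. The constant $C_0$ is bounded by a polynomial in $1/\nu$, $m$, and the maxima of $|M|,|G|,|X|$ on the circle.

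*Proof.* Fix $T$ and keep the true signals for $k\le T$. For $k>T$, redefine
$$y_k:=v_k:=\sum_jp_jv_{k-j},$$
and continue $x$ by (3) and $u$ by $u=x-v$. Then $\Pi v$ is a polynomial. Since $|1-\Pi|\le\rho$ on $\mathbb D_\rho$, the quantity $\mathcal N^2:=\sum_k\rho^{-2k}(\|v_k\|^2+\|y_k\|^2)$ is finite.

Consider
$$\Sigma:=\sum_{k\ge0}\rho^{-2k}\big(2\mu S_k+\delta^2\|v_k+mx_k\|^2-\|y_k-v_k\|^2\big).$$
The sum over $k\le T$ is nonnegative by Lemma 3 and (1). Each later term is nonnegative because $S_k=0$ and $y_k=v_k$. On the other hand, Parseval's identity on $|\zeta|=1/\rho$ and (3) give
$$0\le\Sigma\le-\nu\mathcal N^2+C_1\|x_0\|(\mathcal N+\|x_0\|),$$
where the last term collects everything involving $Xx_0$. Hence $\mathcal N\le C_2\|x_0\|$, and (3) yields $\rho^{-T}\|x_T\|\le C_0\|x_0\|$. The constants have the stated dependence and do not involve $T$. ∎

### 3.2 A Fractional Momentum Method

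We first motivate the design. At frequencies $s=i\omega$ where $1\ll|K|\ll\kappa$, negativity of (4) is approximately the condition $|1-MK|<c$. This confines $MK$ to a disc that subtends the half-angle $\pi b$ at the origin. Lemma 3 permits $M\propto s\bar s^{\,b}$. If $K\propto s^{-1-b}$, then $MK$ is constant with phase $-\pi b$, so it can sit at the point where a ray from the origin touches the disc.

The exact design adds corrections at both ends of the frequency range. We use the following constants, which depend only on $c$ and are not optimized:
$$\Gamma:=\frac{14}c,\quad\omega_0:=\frac{c^2}{84},\quad A_0:=\frac{6\Gamma}{\omega_0},\quad\Lambda:=\frac{8\Gamma A_0}{\omega_0^2},\quad a:=\frac{c^2\omega_0^2}{8\Lambda A_0}.$$
Set
$$\epsilon:=\Big(\frac{am}\delta\Big)^{\frac1{1+b}},\quad\rho:=\frac{1-\epsilon}{1+\epsilon},\quad s:=\frac{1-\rho\zeta}{1+\rho\zeta},\quad Z:=\frac{s+\epsilon/\delta}{s+\delta}.$$
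The method and its multiplier are
$$K:=\frac{(1-s)(1+\Gamma s)}{\Lambda(s-\epsilon)(s+\Gamma\epsilon)}\,Z^{1-b},\qquad M:=\Lambda\delta^2\,\frac{s+\epsilon}{1+s}\,\overline{Z^{\,b}}.\tag{5}$$
The points $\zeta=0$ and $\zeta=1$ correspond to $s=1$ and $s=\epsilon$. Thus $K$ has no constant term, as (2) requires, and it contains an integrator.

**Lemma 5.** Suppose $0<\delta\le\bar\delta<1$ and $m\le\min\{\delta^4,c^2/4\}$. Then (5) satisfies the hypotheses of Theorem 4. Moreover, $1/\nu$ and the maxima of $|M|,|G|,|X|$ are at most $C\kappa^C$, where $C$ depends only on $\bar\delta$.

*Proof.* See Section B of the supplementary material. ∎

*Proof of the upper bound in Theorem 2.* We may assume $\bar\delta\ge1/2$. A method designed for a larger $\kappa$ or $\delta$ also works for smaller values. We may therefore assume $m\le\min\{1/16,(1-\bar\delta^2)/4\}$.

If $\delta\ge m^{1/4}$, Lemma 5 and Theorem 4 give
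$$\frac1{1-\rho}\le\frac1\epsilon\le\frac1a\Big(\frac\delta m\Big)^{\frac1{1+b}}\le\frac1a(\delta\kappa)^{\frac1{1+b}}.$$
Otherwise, use the design for $\delta=m^{1/4}$. Since $b\ge(1-\delta)/2$, we have $1/(1+b)\le(2+\delta)/3$. For this design, therefore, $(\delta/m)^{1/(1+b)}\le\delta^{-2-\delta}\le2\sqrt\kappa$.

To obtain finite memory, write $K=K_1/(1-\zeta)$. Then $K_1$ is analytic on $\mathbb D_\rho$, $X=1/(1-\zeta+mK_1)$, and $G=K_1X$. Replace $K_1$ by a Taylor polynomial of high degree. By uniform convergence, the hypotheses of Theorem 4 persist with $\nu/2$ in place of $\nu$ and with the maxima at most doubled. The resulting method has the form $x_k=x_{k-1}-\sum_{j=1}^n\alpha_jw_{k-j}$. ∎

**Remark 6.** The noncausal factor $\overline\Pi$ is essential. Suppose instead that $M$ is causal, meaning analytic on $\mathbb D_\rho$ with real coefficients and $\operatorname{Re}M\ge0$. Suppose also that $G,X$ are analytic there and $Q_\zeta\le0$ on the circle. For fixed $(v,y)$, the function $Q_\zeta(v,y)$ is subharmonic in $\zeta$, so it is nonpositive throughout the disc.

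Since $G(0)=0$ and $G(1)=1/m$, the inequalities $Q_0(1,1)\le0$ and $Q_1(-1,1)\le0$ give $M(0)\ge\delta^2/2$ and $(\kappa-2)M(1)\le2$. Harnack's inequality gives $M(1)\ge\frac{1-\rho}{1+\rho}M(0)$. Hence
$$\frac1{1-\rho}\ge\frac{\delta^2(\kappa-2)}8.$$
No causal certificate of this form can show a better exponent than that of gradient descent at fixed $\delta>0$.

## 4 Converse Dissipativity and the Lower Bound

We now show that a method which merely converges under (1) must admit a multiplier, and that every multiplier limits the speed of the method. The rate enters only through exact gradients of scalar quadratics. The first lemma is a classical gain-margin argument (cf. Tannenbaum, 1980).

**Lemma 7.** Suppose that, with exact gradients, (2) gives $x_k=O(\rho^k)$ on $f(x)=\lambda x^2/2$ for every $\lambda\in[m,L]$, where $0<\rho<1$. Then $G$ is analytic in $|\zeta|<1/\rho$ and omits $(-\infty,-1]$ there. Moreover, $G(0)=0$, $G(1)=1/m$, and $\sqrt\kappa\le\frac{1+\rho}{1-\rho}$.

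*Proof.* The trajectory from $x_0=1$ is $X_\lambda=1/((1-\zeta)(1+\lambda K))$, which is analytic in the disc by assumption. Since $X=X_m$ and $mG=1-(1-\zeta)X$, the function $G$ is analytic and has the stated values.

Next, $X_\lambda\,(1+(\lambda-m)G)=X$. If the second factor vanished at some point, then $X=0$ there and so $G=1/m$, a contradiction. Thus $G$ omits $(-\infty,-1]$. The last claim is Harnack's inequality for $\operatorname{Re}\sqrt{1+G}$ at the points $0$ and $1$. ∎

In the next two lemmas, $P$ is analytic in $|\zeta|<1/\rho$, has real coefficients $P_j$, and omits $(-\infty,0]$. We also assume $0<\delta<1$.

**Lemma 8.** At least one of the following holds.

(a) There are periodic sequences $(u_k,v_k,y_k)_{k\in\mathbb Z}$ in a Euclidean space such that, for all $k,l$,
$$u_k=-\sum_{j\ge0}P_jy_{k-j},\quad\|v_k\|=1,\quad\|y_k-v_k\|\le\delta,\quad\langle v_k,u_k\rangle\ge\max\{0,\langle v_k,u_l\rangle\}.$$

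(b) There is a multiplier $M=\mu_0-\sum_{l\in\mathbb Z\setminus\{0\}}\mu_l\zeta^l$, with all $\mu_l\ge0$ and $\sum_{l\ne0}\mu_l<\mu_0$, such that $|1-MP|\le c$ on $|\zeta|=1$.

*Proof.* This is a separation argument, given in Section C of the supplementary material. ∎

**Lemma 9.** If (b) holds, then $P(1)/P(0)\le12\,\delta^{-1}(1-\rho)^{-1-b}$.

*Proof.* For a continuous function $F$ on the unit circle with Fourier coefficients $F_k$, define
$$\mathcal L[F]:=\operatorname{Re}\sum_{k\ge1}F_k\rho^k=\operatorname{Re}\frac1{2\pi}\int_{-\pi}^{\pi}F(e^{it})\frac{\rho e^{-it}}{1-\rho e^{-it}}\,dt.$$
Let $W:=MP$. Both $M$ and $W$ have positive real part, and $|\arg P|<\pi$. Hence $\ln W=\ln M+\ln P$, and
$$\ln\frac{P(\rho)}{P(0)}=\mathcal L[\ln W]-\mathcal L[\ln M].\tag{6}$$

The bound $|1-W|\le c$ gives $1-c\le|W|\le1+c$ and $|\arg W|\le\pi b$. The real part of the kernel of $\mathcal L$ is $(\mathcal P_\rho-1)/2$, where $\mathcal P_\rho$ is the Poisson kernel. The absolute value of its imaginary part has mean $\frac1\pi\ln\frac{1+\rho}{1-\rho}$. Therefore
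$$\mathcal L[\ln W]\le\frac12\ln\frac{1+c}{1-c}+b\ln\frac{1+\rho}{1-\rho}\le\ln\frac{2\sqrt2}{\delta(1-\rho)^b}.\tag{7}$$

Next write $M=\mu_0(1-q\,\mathbb E\,\zeta^{Y})$, where $0\le q<1$ and $Y$ is an integer random variable. Let $R_n$ be the random walk with steps distributed as $Y$, and let $\tau$ be the first time it is positive. The Baxter–Spitzer identity (Feller, 1971, §XVIII.3) states that
$$\sum_{n\ge1}\frac{q^n}n\,\mathbb E\big[\rho^{R_n};R_n>0\big]=-\ln\Big(1-\mathbb E\big[q^\tau\rho^{R_\tau};\tau<\infty\big]\Big).$$
Expanding $\ln M$ shows that the left side equals $-\mathcal L[\ln M]$. Since $R_\tau\ge1$,
$$-\mathcal L[\ln M]\le-\ln(1-\rho).\tag{8}$$

Finally, in the disc $|\zeta|<1/\rho$, the points $\rho$ and $1$ have pseudohyperbolic distance $\rho/(1+\rho+\rho^2)\le1/3$. Harnack's inequality for $\operatorname{Re}\sqrt P$ gives $P(1)\le4P(\rho)$. Combine this with (6)–(8) and $8\sqrt2<12$. ∎

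It remains to turn the cycle in Lemma 8(a) into a trajectory of (2) on a smooth function.

**Theorem 10.** Let $0<\delta<1$. Suppose a method satisfies the hypothesis of Lemma 7 with
$$\delta c^2\kappa\,(1-\rho)^{1+b}>12.\tag{9}$$
Then there are $f\in\mathcal F_{m,L}$, a starting point, and replies satisfying (1) for which $x_k\not\to x_\star$.

*Proof.* Put $P:=G+c^{-2}$. By Lemma 7, it omits $(-\infty,0]$, and $P(1)/P(0)=1+c^2/m\ge c^2\kappa$. By (9) and continuity, the conclusion of Lemma 9 fails for this $P$ at some noise level $\delta'<\delta$. Hence there is a cycle $(u_k,v_k,y_k)$ as in Lemma 8(a), with $\|y_k-v_k\|\le\delta'$.

*The function and the trajectory.* Let $\mathcal C$ be the convex hull of $0$ and the points $u_k$. Then $v_k$ is an outward normal to $\mathcal C$ at $u_k$. Define
$$f_1(x):=\tfrac m2\|x\|^2+\tfrac12\operatorname{dist}(x,\mathcal C)^2.$$
This function lies in $\mathcal F_{m,L}$ and has minimizer $0$. Using only $(u_k)_{k\ge0}$, set
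$$y':=-u/P,\qquad x:=u+c^{-2}y'=-Gy',\qquad w:=y'+mx.$$
By (3), these sequences satisfy (2) with $x_0=0$. The coefficients of $1/P$ decay exponentially, so $y'_k-y_k\to0$. Thus $\|y'_k-v_k\|\le\delta\|v_k\|$ for all $k$ beyond some $k_0$.

*The noise constraint for $k>k_0$.* Let $o_k:=c^{-2}y'_k$, and let $g_k$ be $x_k$ minus its projection onto $\mathcal C$. Then $\nabla f_1(x_k)=mx_k+g_k$, and $g_k$ is normal to $\mathcal C$ at $x_k-g_k=u_k+o_k-g_k$. Monotonicity of the normal cone gives $\langle g_k-v_k,o_k-g_k\rangle\ge0$, and hence
$$\|g_k-o_k\|\le\|v_k-o_k\|.$$
The set $\{g:\|y'_k-g\|\le\delta\|g\|\}$ is a ball with center $o_k$. It contains $v_k$, so it contains $g_k$. Also $\langle g_k,x_k\rangle\ge0$, because $0\in\mathcal C$. Therefore
$$\|w_k-\nabla f_1(x_k)\|=\|y'_k-g_k\|\le\delta\|g_k\|\le\delta\|\nabla f_1(x_k)\|.$$
In addition, $\|x_k\|\ge\|g_k\|\ge\|y'_k\|/(1+\delta)\ge(1-\delta)/(1+\delta)$, so $x_k\not\to0$.

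*The noise constraint for $k\le k_0$.* Add a scalar coordinate and let $f(x,t):=f_1(x)+\lambda t^2/2$. Report the $t$-derivative exactly. Each ratio $t_k/t_0$ is a polynomial in $\lambda$ with constant term $1$. Choose $\lambda\in[m,L]$ so that none of these ratios vanishes for $k\le k_0$. For large $t_0$ we then have $\delta\lambda|t_k|\ge\|w_k-\nabla f_1(x_k)\|$ for all $k\le k_0$. Thus (1) holds for $f$ at every step. ∎

*Proof of the lower bound in Theorem 2.* A method with rate $\rho$ satisfies the hypothesis of Lemma 7 and cannot satisfy (9). Hence
$$N(\kappa,\delta)\ge\max\left\{\frac{\sqrt\kappa}2,\ \Big(\frac{\delta(1-\delta^2)\kappa}{12}\Big)^{\frac1{1+b}}\right\}.\qquad∎$$

## 5 Sublinear Rates and Time-Varying Methods

### 5.1 Weakly Convex Objectives

Regularization carries the upper bound over to the convex case.

**Theorem 11.** Fix $\delta\in(0,1)$. For every $L>0$ and $n\ge2$, there is a time-invariant method such that, for every convex $L$-smooth $f$ with a minimizer $x_\star$ and all replies satisfying (1),
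$$\min_{k\le n}\|\nabla f(x_k)\|\le C_\delta\,L\|x_0-x_\star\|\,\frac{(\ln n)^{2+b}}{n^{1+b}}.$$

*Proof.* We may assume that $n$ is large. Let $R:=\|x_0-x_\star\|$ and $F:=f+\frac m2\|\cdot-x_0\|^2$, where $\kappa:=1+L/m$ is large. The minimizer $p$ of $F$ satisfies $\|p-x_0\|\le R$ and $\|\nabla f(p)\|\le mR$. Monotonicity gives $\|\nabla f(x)-\nabla f(p)\|\le\|\nabla F(x)\|$, so
$$\|\nabla f(x)\|\le\|\nabla F(x)\|+mR.\tag{10}$$

Apply the method of Theorem 2 to $F$, designed for $\delta':=\delta(1+1/\ln\kappa)$, with inputs $w_k+m(x_k-x_0)$. This is again a method of the form (2). The change from $\delta$ to $\delta'$ alters the exponent by $O(1/\ln\kappa)$, so $1/(1-\rho)=O(\kappa^{1/(1+b)})$.

As long as $\|\nabla F(x_k)\|>mR\ln\kappa$, inequality (10) shows that the inputs have relative error at most $\delta'$. By Theorem 2, this can last for only $O(\kappa^{1/(1+b)}\ln\kappa)$ steps. When it ends, (10) gives $\|\nabla f(x_k)\|\le mR(1+\ln\kappa)$. Take $\kappa$ to be a small constant multiple of $(n/\ln n)^{1+b}$. ∎

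### 5.2 The Cost of Time Invariance

With exact gradients, Nesterov's time-invariant method has the optimal order of complexity. We now show that, under (1), time invariance can cost a power of $\kappa$. The construction nests approximate proximal steps, in the spirit of Lin et al. (2018).

Let $h_\lambda(z):=\min_x\{h(x)+\|x-z\|^2/(2\lambda)\}$ denote the Moreau envelope. We call a source of replies satisfying (1) a $\delta$-oracle.

**Lemma 12.** Let $h$ be convex and $(\varkappa/\lambda)$-smooth, where $\varkappa\ge1$, and let $0<\delta\le1/(12\varkappa)$. A linear iteration with fixed coefficients and $O(\sqrt\varkappa\ln(1/\delta))$ calls to a $\delta$-oracle for $h$ implements an $8\delta$-oracle for $h_\lambda$.

*Proof.* See Section D of the supplementary material. ∎

**Theorem 13.** Fix $0<\alpha<1/4$ and let $\delta=\kappa^{-\alpha}$. As $\kappa\to\infty$, we have $N(\kappa,\delta)=\Theta(\kappa^{2(1-\alpha)/3})$. In contrast, a linear method with predetermined periodic coefficients attains
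$$\frac1{1-\rho}=O\big(\sqrt\kappa\,(\ln\kappa)^J\big),\qquad J:=\lfloor1/\alpha\rfloor+1,$$
where $\rho$ is the rate per gradient call.

*Proof.* The first claim follows from Theorem 2, since $1/(1+b)=2/3+O(\delta)$.

For the second, let $\varkappa:=(4\kappa)^{1/J}$ and $\lambda_j:=\varkappa^j/L$. For large $\kappa$ we have $8^J\delta\le1/(12\varkappa)$. Recall that $h_\lambda$ is convex and $(1/\lambda)$-smooth, and that $(h_\lambda)_{\lambda'}=h_{\lambda+\lambda'}$. Applying Lemma 12 successively with $\lambda_1,\dots,\lambda_J$ gives a $\frac1{12}$-oracle for $f_\lambda$, where $\lambda:=\sum_j\lambda_j\ge4/m$. Each call to it uses $n=O(\sqrt\kappa(\ln\kappa)^J)$ gradients of $f$.

Given its reply $w$ at $z$, set $z^+:=z-\lambda w$. The exact proximal point $p=z-\lambda\nabla f_\lambda(z)$ satisfies $\|p-x_\star\|\le\frac15\|z-x_\star\|$ and $\|z-p\|\le\|z-x_\star\|$. Hence
$$\|z^+-x_\star\|\le\left(\tfrac15+\tfrac1{12}\right)\|z-x_\star\|\le\tfrac12\|z-x_\star\|.$$
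Repeat this step. Within one period, the coefficients are fixed and each reply has norm at most $2L\|x-x_\star\|$. So every query lies within a fixed multiple of $\|z-x_\star\|$ of $x_\star$, and the method has rate $2^{-1/n}$. ∎

## 6 Conclusion and Future Work

We determined the optimal order of complexity of time-invariant methods under relative gradient noise. The two parts of the exponent $1+b$ have separate sources in Lemma 9. The causal factor of the multiplier contributes at most $1$, and the disc allowed by the noise contributes at most $b$. The fractional method (5) attains both limits.

Our lower bound applies to the methods (2). It does not determine the exact exponent over all algorithms, and Theorem 13 shows that the time-invariant complexity can be beaten. Methods with a fixed number of gradient calls per step, such as extragradient schemes, would require a matrix version of Lemma 9. Finally, the constants in (5) are very conservative. A practical design could start from the supply rates of Lemma 3 and optimize a short filter numerically.

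# Supplementary Material

## A Proof of Lemma 3

Substituting $\langle v_j,u_i\rangle=\phi_i+\psi_j-B_{ij}$ into $S_k$ gives
$$\begin{aligned}S_k={}&\Big(1-\sum_jp_j\Big)(\phi_k-\rho^2\phi_{k-1})+\rho^2B_{k-1,k}+\sum_jp_jB_{k,k-j}-\rho^2\sum_jp_jB_{k-1,k-j}\\&+(1-\rho^2)\Big(\psi_k-\sum_jp_j\psi_{k-j}\Big).\end{aligned}$$
Since $B_{k-1,k-1}=0$ and $p_{j+1}\le p_j$, we have $\sum_jp_jB_{k-1,k-j}\le\sum_jp_jB_{k-1,k-1-j}$. Since $\tau_0\le1$ and $\tau_i-\rho^2\tau_{i-1}=-p_i$, we also have
$$\psi_k-\sum_jp_j\psi_{k-j}\ge\sum_{i\ge0}\tau_i\psi_{k-i}-\rho^2\sum_{i\ge0}\tau_i\psi_{k-1-i}.$$
Dropping the nonnegative term $\rho^2B_{k-1,k}$ proves the dissipation inequality. Multiplying it by $\rho^{-2k}$ and summing, with $E_{-1}=0$, proves the last claim. ∎

## B Proof of Lemma 5

Since $m/\delta\le\delta^3$ and $2/3\le1/(1+b)\le1$, we have $am\le\epsilon\le a^{2/3}\delta^2$. In particular, $\epsilon<\delta^2$ and $\epsilon\le\omega_0/2$. The map $\zeta\mapsto s$ sends $\mathbb D_\rho$ onto $\{\operatorname{Re}s\ge0\}\cup\{\infty\}$. On this set, $Z$ lies in the disc with diameter $[\epsilon/\delta^2,1]$.

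**The multiplier is admissible.** Put
$$r_1:=\rho\,\frac{1-\epsilon/\delta}{1+\epsilon/\delta},\qquad r_2:=\rho\,\frac{1-\delta}{1+\delta},$$
so that $0<r_2<r_1<\rho^2$. Then $Z^b$ is a positive multiple of $\Pi:=\big(\frac{1-r_1\zeta}{1-r_2\zeta}\big)^b$. Cauchy's formula in the variable $1/\zeta$, taken around the cut $[r_2,r_1]$, gives $\Pi=1-\sum p_j\zeta^j$ with
$$p_j=\frac{\sin\pi b}\pi\int_{r_2}^{r_1}t^{j-1}\Big(\frac{r_1-t}{t-r_2}\Big)^bdt.$$
These numbers are positive and decreasing, and $\sum p_j\rho^{-2j}=1-\Pi(\rho^{-2})\le1$. Since $1-\rho^2\zeta=(1+\rho)\frac{s+\epsilon}{1+s}$, the multiplier (5) has the required form.

**Magnitude bounds.** Let $H:=1/K$ and $\operatorname{Re}s\ge0$. If $|s|\ge\omega_0$, then $|s-\epsilon|\ge|s|/2$, $|s+\Gamma\epsilon|\ge|s|$, and $|Z|\le1$. Hence
$$|H|\ge\frac\Lambda{2\Gamma}\Big(\frac{|s|}{1+|s|}\Big)^2\ge\frac{\Lambda\omega_0^2}{8\Gamma}=A_0.\tag{S1}$$
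If $|s|\le\epsilon/\omega_0$, then $|s-\epsilon|$ and $|s+\Gamma\epsilon|$ are at most $2\epsilon/\omega_0$, while $|1-s||1+\Gamma s|\ge1/2$. Hence
$$|H|\le\frac{8\Lambda\epsilon^2}{\omega_0^2}\Big(\frac\epsilon{\delta^2}\Big)^{b-1}\le\frac{8\Lambda}{\omega_0^2}\,\delta\epsilon^{1+b}=\frac{c^2m}{A_0}.\tag{S2}$$

**Analyticity of $G$ and $X$.** The only singularity of $K$ in $\mathbb D_\rho$ is a simple pole at $\zeta=1$. It therefore suffices to exclude $K=-1/m$. By (S1) and (S2), this could occur only when $\epsilon/\omega_0<|s|<\omega_0$.

For real $s$ in this range, $K>0$. For $\operatorname{Im}s>0$, both $(1-s)(1+\Gamma s)$ and $Z^{1-b}$ have argument in $[0,\pi/2)$. The product $(s-\epsilon)(s+\Gamma\epsilon)$ has imaginary part $\operatorname{Im}s\,(2\operatorname{Re}s+(\Gamma-1)\epsilon)>0$, so its argument lies in $(0,\pi)$. Thus $|\arg K|<\pi$. The case $\operatorname{Im}s<0$ follows by conjugation.

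**Reduction of the frequency inequality.** By symmetry, take $s=i\omega$ with $0\le\omega\le\infty$, and put $\omega':=\epsilon/\omega$. Then
$$\arg Z=\frac\pi2-\arctan\frac\omega\delta-\arctan\frac{\omega'}\delta\in\left[0,\frac\pi2\right)$$
and
$$-\frac\pi4\le\arg M\le\frac\pi2-\arctan\omega-\arctan\omega'.\tag{S3}$$
In particular, $\operatorname{Re}M>0$. Substituting $y=-(H+m)x$ in (4) gives
$$Q_\zeta=-(c^2+2\operatorname{Re}M)|v|^2+2\operatorname{Re}\big[\bar v(M-H-c^2m)x\big]-U|x|^2,$$
where $U:=|H+m|^2-\delta^2m^2$. Using $|H+c^2m|^2=c^2U+\delta^2|H|^2$, we find that the determinant of this form is
$$D=2\operatorname{Re}(M\bar H)+2(U+c^2m)\operatorname{Re}M-|M|^2-\delta^2|H|^2.$$
We have $2U\ge|H|^2-4m^2$ and $m\le c^2/4$, so $2(U+c^2m)\ge|H|^2+c^2m$. With $W:=MK$, this yields
$$\frac D{|M||H|}\ge2\cos(\arg W)-|W|-\frac{\delta^2}{|W|}+\cos(\arg M)\Big(|H|+\frac{c^2m}{|H|}\Big).\tag{S4}$$

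Let $\theta:=\arcsin\delta$, so that $1-2b=2\theta/\pi\le\delta$. From (5),
$$|W|=\delta\,\frac{q(\omega')}{q(\omega)},\qquad\arg W=-\frac\pi2+\theta+\chi(\omega)+\chi(\omega')\pmod{2\pi},$$
where
$$q(t):=\sqrt{\frac{\delta^2+t^2}{1+\Gamma^2t^2}},\qquad\chi(t):=\arctan\Gamma t-2\arctan t-\frac{2\theta}\pi\arctan\frac t\delta.$$

**Middle frequencies.** Suppose $\omega,\omega'\le\omega_0$. Let $\sigma:=\omega+\omega'$, so that $\Gamma\sigma\le c/3$. Since $\frac34t\le\arctan t\le t$ on $[0,1]$, the quantity $\Delta:=\chi(\omega)+\chi(\omega')$ lies in $[(\frac34\Gamma-3)\sigma,\ \Gamma\sigma]$. Using $c\Gamma=14$, we obtain
$$2\cos(\arg W)=2\sin(\theta+\Delta)\ge2\delta+2c\Delta-\Delta^2\ge2\delta+15\sigma-\Gamma^2\sigma^2.$$
Also,
$$|W|+\frac{\delta^2}{|W|}\le(\delta+\omega')\sqrt{1+\Gamma^2\omega^2}+(\delta+\omega)\sqrt{1+\Gamma^2\omega'^2}\le2\delta+\sigma+\tfrac32\Gamma^2\sigma^2.$$
Since $\Gamma^2\sigma\le14/3$ and $\sigma\ge2\sqrt\epsilon$, the right side of (S4) is at least $14\sigma-\frac52\Gamma^2\sigma^2\ge\frac73\sigma\ge\epsilon$.

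**Remaining frequencies.** Suppose $\max\{\omega,\omega'\}\ge\omega_0$. By (S3), $\cos(\arg M)\ge\omega_0/2$. By (S1) or (S2), the last term of (S4) is at least $A_0\omega_0/2=3\Gamma$. Since $\delta/\Gamma\le q\le1$, both $|W|$ and $\delta^2/|W|$ are at most $\Gamma$. The right side of (S4) is therefore at least $\Gamma-2\ge\epsilon$.

**Conclusion.** We have $D\ge\epsilon|M||H|>0$ on the whole circle, so $Q_\zeta$ is negative definite. In particular, $U>0$, which gives $|H+m|\ge\delta m$.

By (5), the quantities $|M|^{\pm1}$ and $|H|^{\pm1}$ are bounded on the circle by a constant times a power of $1/\epsilon\le\kappa/a$. Polynomial bounds in $\kappa$ follow for $G=1/(H+m)$, for $X=HG/(1-\zeta)$, for the entries of the form, and for $1/D$. They imply such a bound for $1/\nu$. ∎

## C Proof of Lemma 8

Fix $n\ge2$ and let $I_n$ be the set of nonzero integers in $(-n/2,n/2]$. For $\zeta^n=1$ and $v,y\in\mathbb C$ with $|v|^2+|y|^2=1$, put $u:=-P(\zeta)y$ and form the vector
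$$\Big(\operatorname{Re}\bar vu,\ \ \big(\operatorname{Re}\bar v(1-\zeta^l)u\big)_{l\in I_n},\ \ \delta^2|v|^2-|y-v|^2\Big).$$
Let $\mathcal K_n$ be the convex hull of these vectors. It is compact.

Suppose some $\mathcal K_n$ meets the nonnegative orthant. Write a common point as a finite convex combination with weights $\alpha_i$ and data $(\zeta_i,u^i,v^i,y^i)$. Identify $\mathbb C$ with $\mathbb R^2$, set $u_k:=\bigoplus_i\sqrt{\alpha_i}\,\zeta_i^{-k}u^i$, and define $v_k,y_k$ in the same way. These sequences satisfy the convolution identity in (a). For every $k$, the coordinates of the common point are
$$\langle v_k,u_k\rangle,\qquad\langle v_k,u_k-u_{k-l}\rangle,\qquad\delta^2\|v_k\|^2-\|y_k-v_k\|^2.$$
The norm $\|v_k\|$ is constant. It is nonzero, since otherwise $y_k$ would vanish too. Rescaling gives (a).

Otherwise, for each $n$, strict separation gives a linear functional with nonnegative coefficients that is negative on $\mathcal K_n$. Testing with $y=0$ shows that its last coefficient is positive, and we normalize it to $1$. The remaining terms can be written as $2\operatorname{Re}[\bar vM_n(\zeta)u]$, where
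$$M_n=\mu_0^{(n)}-\sum_{l\in I_n}\mu_l^{(n)}\zeta^l,\qquad\mu_l^{(n)}\ge0,\qquad\sum_{l\in I_n}\mu_l^{(n)}\le\mu_0^{(n)}.$$
Negativity now reads
$$-c^2|v|^2+2\operatorname{Re}\big[\bar v(1-M_nP)y\big]-|y|^2<0\quad\text{for all }(v,y)\ne0.$$
Hence $|1-M_nP|<c$ at every $n$th root of unity.

Averaging $M_n$ over these roots gives $\mu_0^{(n)}\le2/\min_{|\zeta|=1}|P|$. Along a subsequence, each $\mu_l^{(n)}$ therefore converges to some $\mu_l\ge0$. Fatou's lemma gives $\sum_{l\ne0}\mu_l\le\mu_0$. Let $M$ be the continuous function with these coefficients.

For every trigonometric polynomial $\varphi$, the average of $M_n\varphi$ over the $n$th roots converges, along the subsequence, to the mean of $M\varphi$ over the circle. Since the $M_n$ are uniformly bounded, this holds for all continuous $\varphi$. It follows that
$$\Big|\int(1-MP)\varphi\Big|\le c\int|\varphi|\quad\text{for all continuous }\varphi,$$
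and so $|1-MP|\le c$ on the circle. Finally, $c<1$ forces $M(1)\ne0$, so $\sum_{l\ne0}\mu_l<\mu_0$. This is (b). ∎

## D Proof of Lemma 12

Scale $h$ so that $\lambda=1$. Given $z$, let $F:=h+\frac12\|\cdot-z\|^2$. This function is $1$-strongly convex and $q^2$-smooth, where $q:=\sqrt{\varkappa+1}$. Let $p$ be its minimizer and put $R:=\|z-p\|$. Then $\nabla h_1(z)=z-p=\nabla h(p)$.

Run Nesterov's method on $F$ from $x_{-1}=x_0=z$, with step size $q^{-2}$ and query points $y_k=x_k+\frac{q-1}{q+1}(x_k-x_{k-1})$. Define $a_k\ge0$ by
$$a_k^2:=F(x_k)-F(p)+\tfrac12\|x_k-p+(q-1)(x_k-x_{k-1})\|^2.$$
From any state, a step with an exact gradient multiplies this Lyapunov function by at most $1-1/q$ (Hu & Lessard, 2017, §3.1).

We have $\|x_k-p\|\le\sqrt2\,a_k$ and $(q-1)\|x_k-x_{k-1}\|\le2\sqrt2\,a_k$, so $\|y_k-p\|\le3a_k$. The gradient error $e_k$ therefore satisfies
$$\|e_k\|\le\delta\|\nabla h(y_k)\|\le\delta(R+3\varkappa a_k)\le\delta R+a_k/4.$$
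This error moves $x_{k+1}$ by $\|e_k\|/q^2$. Since $\|\nabla F\|^2\le2q^2(F-F(p))$, the function $\sqrt{F-F(p)}$ is $(q/\sqrt2)$-Lipschitz. Hence $a_{k+1}$ is $q$-Lipschitz as a function of $x_{k+1}$, and
$$a_{k+1}\le\Big(1-\frac1{2q}\Big)a_k+\frac{\|e_k\|}q\le\Big(1-\frac1{4q}\Big)a_k+\frac{\delta R}q.$$
Also $a_0\le qR$. After $n=\lceil4q\ln(q/\delta)\rceil$ steps we obtain $a_n\le5\delta R$, and so $\|x_n-p\|\le8\delta R$. Thus $z-x_n$ approximates $\nabla h_1(z)$ with relative error at most $8\delta$. ∎
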